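# Marginal Transfer Learning without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In marginal transfer learning, the prediction for a point may depend on the unlabeled sample that the point came with. This dependence is ordinarily learned from many labeled tasks. We ask whether it can be learned with no labels. Given a predictor of unknown quality and a collection of unlabeled tasks, can one construct a predictor that is guaranteed to be better? We show that one can when the classes vary from task to task without correlation. No form is imposed on the class-conditional distributions.

The result rests on a space of statistics that is determined by the unlabeled data and is orthogonal to the label. Subtracting a predictor's projection onto this space lowers its squared risk by an observable amount, and can take a classifier from near chance to zero error. We give a consistent kernel algorithm for the correction. For a pooled predictor, we bound the gain from below by a quantum Fisher information. When the variation between tasks is small, this quantity is, to leading order, exactly the largest gain that any label-free method can guarantee.

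## 1 Introduction

Domain generalization (DG) concerns prediction on a task that is drawn from a population of tasks and for which only unlabeled data are seen. Blanchard et al. (2021) approach it by *marginal transfer learning*, in which the decision function $f(P_X,x)$ takes the feature distribution of the task as an extra input. The baseline is *pooling*, which uses one function $g(x)$ for all tasks. To learn how predictions should respond to $P_X$, their method requires many labeled tasks.

Often one has only a predictor that was trained elsewhere and an archive of unlabeled tasks. The archive shows how the marginals vary, but it appears to say nothing about how the labels vary with them. Without an assumption this is true, since the labels might have been generated from the given predictor.

We assume that two differently labeled points from the same task are distributed like two differently labeled points from independent tasks. For binary labels, this holds whenever the class proportion and the two class-conditional distributions vary independently. Under this assumption we establish:

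1. a correction, defined from unlabeled data, that never increases the squared risk of any decision function (Theorem 3);
2. a problem in which the correction turns the nearly useless pooled Bayes classifier into a perfect one (Proposition 6);
3. a consistent kernel algorithm, with a label-free certificate of its gain (Theorem 7);
4. an explicit lower bound on the gain over pooling, which under mild conditions is positive already for test samples of two points (Theorem 8 and Corollary 9);
5. a matching upper bound for all label-free methods in the limit of small variation, with the exact constant for large test samples (Theorem 11).

## 2 Motivating Application: An Archive of Ungated Flow Cytometry Data

In the gating problem studied by Blanchard et al. (2021), a task is a patient, a point is a cell, and the label says whether the cell belongs to a population of interest. Suppose a laboratory has a fixed rule for scoring cells, together with many past samples that no expert has gated. Hierarchical models of such data give each population its own patient-specific location and shape, drawn independently of the other populations (Johnsson et al., 2016). We keep the independence and discard the parametric form.

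To see why the archive helps, suppose two regions of feature space tend to fill up in the same patients. If populations vary independently, this suggests that one population is occupying both regions. In a patient where both are full, their scores should therefore move toward each other. This adjustment adds to one cell what it removes from another, and it requires no knowledge of which population is responsible. The next section studies all such antisymmetric adjustments.

## 3 Formal Setting and General Results

Let $\mathcal X$ be a Polish space and let $\mathcal Y\subseteq[0,1]$ be closed.

### 3.1 Data Generation Models

A data set is represented by a random probability measure $Q$ on $\mathcal X\times\mathcal Y$, with feature marginal $Q_X$. This covers both models of Blanchard et al. (2021).

- In the agnostic generative model **(AGM)**, $Q$ is the empirical distribution of a sample with arbitrary size and dependence structure.
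- In the 2-stage generative model **(2SGM)**, a task $P_{XY}$ is drawn from a distribution $\mu$, and $Q$ is the empirical distribution of $n$ i.i.d. draws from $P_{XY}$. We write $n=\infty$ for the idealized case $Q=P_{XY}$.

Let $\bar Q=\mathbb E Q$ and $\bar P=\mathbb E Q_X$ denote the pooled distributions.

**Assumption 1 (UC).** *There is a constant $\kappa\ge0$ such that the measures $\mathbb E[Q\otimes Q]$ and $\kappa\,\bar Q\otimes\bar Q$ agree on the set $\{((x,y),(x',y')):y\ne y'\}$.*

We refer to this condition as *uncorrelated classes*. The learner need not know $\kappa$.

**Lemma 2.** *(a) Let $\mathcal Y$ be finite. Suppose the vector $\pi$ of class proportions and the class-conditional distributions $Q_y$, $y\in\mathcal Y$, are mutually independent. Then (UC) holds if there are two classes, or if $\pi$ is constant or Dirichlet.*

*(b) Under (2SGM), if $P_{XY}$ satisfies (UC), then so does $Q$, for every $n$.*

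*Proof.* For $y\ne y'$, the $(y,y')$ component of $\mathbb E[Q\otimes Q]$ is $\mathbb E[\pi_y\pi_{y'}]\,\mathbb EQ_y\otimes\mathbb EQ_{y'}$. In each listed case, $\mathbb E[\pi_y\pi_{y'}]=\kappa\,\mathbb E\pi_y\,\mathbb E\pi_{y'}$ with the same $\kappa$ for all such pairs. For (b), $\mathbb E[Q\otimes Q]$ equals $(1-1/n)\,\mathbb E[P_{XY}\otimes P_{XY}]$ plus a measure on the diagonal. ∎

In particular, (UC) includes binary label shift, where the class-conditional distributions do not vary at all.

### 3.2 Decision Functions and Null Statistics

Draw $Q$, and then draw $(X,Y)$ from $Q$. The resulting joint law is the Campbell measure of the model. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its $L^2$ inner product and norm, and identify a decision function $f$ with the variable $f(Q_X,X)$. The DG risk for the squared loss is
$$\mathcal E(f)=\|Y-f\|^2 .$$

Put $\sigma=\mathbb E[Q_X\otimes Q_X]+\bar P\otimes\bar P$. Let $\mathcal A$ consist of the functions $a\in L^2(\sigma)$ that are antisymmetric and centered:
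$$a(x,x')=-a(x',x),\qquad \int a(x,x')\,d\bar P(x')=0\quad\text{for $\bar P$-almost all }x .$$
Each $a\in\mathcal A$ defines a decision function
$$h_a(P,x)=\int a(x,x')\,dP(x'),$$
which is square integrable by Jensen's inequality. Let $\mathcal N$ be the $L^2$ closure of $\{h_a:a\in\mathcal A\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. We call the elements of $\mathcal N$ *null statistics*. For a decision function $f$, the projection $\Pi f$ depends only on $f$ and the law of the unlabeled data set $Q_X$.

### 3.3 Risk Reduction without Labels

**Theorem 3 (Label-free improvement).** *Under (UC), every $h\in\mathcal N$ satisfies $\mathbb E[h\mid Y]=0$. Consequently, for every square integrable decision function $f$,*
$$\mathcal E(f)-\mathcal E(f-h)=\|f\|^2-\|f-h\|^2 . \tag{1}$$
*This gain is largest at $h=\Pi f$, and*
$$\mathcal E(f-\Pi f)=\mathcal E(f)-\|\Pi f\|^2 .$$

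*Proof.* Let $a\in\mathcal A$ and let $\psi$ be bounded and measurable. By antisymmetry,
$$
\begin{aligned}
\mathbb E[\psi(Y)h_a]&=\mathbb E\iint\psi(y)\,a(x,x')\,dQ(x,y)\,dQ(x',y')\\
&=\tfrac12\,\mathbb E\iint\big(\psi(y)-\psi(y')\big)\,a(x,x')\,dQ(x,y)\,dQ(x',y').
\end{aligned}
$$
The last integrand vanishes when $y=y'$. By (UC), we may therefore replace $\mathbb E[Q\otimes Q]$ with $\kappa\,\bar Q\otimes\bar Q$. Undoing the symmetrization gives
$$\mathbb E[\psi(Y)h_a]=\kappa\int\psi(y)\Big(\int a(x,x')\,d\bar P(x')\Big)d\bar Q(x,y)=0 .$$
This extends to $\mathcal N$ by continuity. In particular $\langle Y,h\rangle=0$, so
$$\mathcal E(f-h)=\|Y\|^2-2\langle Y,f\rangle+\|f-h\|^2 .$$
The remaining claims follow. ∎

The function $f$ need not be calibrated or accurate. It may also depend on the marginal already, as the output of a marginal transfer algorithm does.

**Remark 4.** For any loss of the form $\varphi(t)-yt$, such as the logistic loss, the same argument shows that the gain is $\mathbb E[\varphi(f)-\varphi(f-h)]$. This again involves no labels. For multiclass problems, Theorem 3 applies to each class indicator and hence to the Brier score.

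**Remark 5.** Without (UC), expanding the square gives
$$\mathcal E(f-\Pi f)=\mathcal E(f)-\|\Pi f\|^2+2\langle\Pi Y,\Pi f\rangle .$$
The correction therefore still helps whenever $\|\Pi Y\|<\frac12\|\Pi f\|$.

### 3.4 From Chance Level to Zero Error

The correction preserves the mean score of each class and reduces the variance around these means. This can have a large effect on classification.

**Proposition 6.** *For every $d\ge1$ there is a binary problem satisfying (UC), with $n=\infty$, in which every pooled classifier has error at least $\frac12-\frac1{2\sqrt d}$. In the same problem, thresholding $\eta-\Pi\eta$ at $\frac12$ gives zero error, where $\eta(x)=\mathbb E[Y\mid X=x]$.*

*Proof.* Let $\mathcal X=[-1,1]^d$ and let both classes have proportion $\frac12$. In each task, each class independently picks a uniformly random coordinate and freezes it at a random value. The value is uniform on $(0,1)$ for class 1 and on $(-1,0)$ for class 0. The remaining coordinates of a point are i.i.d. uniform on $[-1,1]$. Lemma 2 gives (UC).

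Here $\bar P$ is uniform, and $\eta(x)$ is the fraction of positive coordinates of $x$. Since $\operatorname{Var}\eta=1/(4d)$, the pooled Bayes error $\frac12-\mathbb E|\eta-\frac12|$ obeys the stated bound.

Set
$$a(x,x')=2\big(\eta(x)-\eta(x')\big)\,\mathbf 1\{x_k=x'_k\text{ for some }k\}.$$
This function vanishes $\bar P\otimes\bar P$-almost everywhere, so $a\in\mathcal A$. Almost surely, two points from one task agree in some coordinate exactly when their labels agree. Hence
$$\eta-h_a=\int\eta\,dQ_Y=\frac12+\frac{2Y-1}{2d}\quad\text{almost surely}.$$
By Theorem 3 the right side is orthogonal to $\mathcal N$. Thus $h_a=\Pi\eta$, and the claim follows. ∎

## 4 Related Work

The ingredients of Theorem 3 have classical precedents. Comparing risks through an identity that removes the unknown target is the method of Stein (1981), and antisymmetric functions of exchangeable pairs are central in Stein (1986). Krijthe and Loog (2017) obtain a safe semi-supervised classifier by projecting onto a set defined by unlabeled data. To our knowledge, the space $\mathcal N$ and its use in DG are new.

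### 4.1 Label-Free Marginal Transfer vs. Test-Time Adaptation

Label shift corrections require fixed class-conditional distributions, together with a calibrated predictor or a labeled confusion matrix (Saerens et al., 2002; Lipton et al., 2018). Zhang et al. (2015) let the classes change independently, but model each target class as a mixture of labeled source classes. Theorem 3 needs none of these conditions. In exchange, it guarantees an improvement and does not in general recover the Bayes rule.

Other guarantees rely on splitting the features into views that are independent given the label. Examples include the amplification of weak predictors in co-training (Blum and Mitchell, 1998), which Proposition 6 resembles, unsupervised risk estimation (Steinhardt and Liang, 2016), and adaptation from stable features (Eastwood et al., 2023). We use no such split. Boudiaf et al. (2022) smooth predictions across a test batch with a chosen affinity. Identity (1) supplies a criterion under which a correction of a similar kind can be learned and certified.

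### 4.2 Prior Work on the Value of the Marginal

Blanchard et al. (2021) observe that marginal transfer cannot beat pooling when the posterior is independent of the marginal. Schölkopf et al. (2012) argue that unlabeled data can help when the independence holds in the opposite factorization, as in Lemma 2. Guo et al. (2023) use this asymmetry for causal discovery from exchangeable data.

Müller et al. (2023) give necessary criteria for marginal transfer to help, and a sufficient one when the sample identifies the domain. Zhu et al. (2025) bound the value of domain information in terms of the disagreement between the pooled and domain-informed Bayes classifiers. These sufficient conditions and bounds involve the way labels vary across domains. Under (UC), Theorem 8 gives a lower bound that involves only the pooled predictor and the unlabeled covariance, along with a rule that achieves it.

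## 5 Learning Algorithm

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$ and separable RKHS $\mathcal H$. Write $\Phi(x)=k(x,\cdot)$ and $\Psi(P)=\int\Phi\,dP$. For $v,v'\in\mathcal H$, let
$$v\wedge v'=(v\otimes v'-v'\otimes v)/\sqrt2,$$
which has norm at most $\|v\|_{\mathcal H}\|v'\|_{\mathcal H}$. For $w\in\mathcal H\otimes\mathcal H$ and $m\in\mathcal H$, define
$$h_{w,m}(P,x)=\big\langle w,\ (\Phi(x)-m)\wedge(\Psi(P)-m)\big\rangle_{\mathcal H\otimes\mathcal H}.$$
This is a null statistic when $m$ equals $\bar m:=\Psi(\bar P)$.

The input is a fixed decision function $f$ with $|f|\le1$ and $N$ unlabeled samples $(X_{ij})_{j\le n_i}$. Their empirical distributions $\widehat P^{(i)}$ are i.i.d. copies of $Q_X$. Put $\widehat m=\frac1N\sum_i\Psi(\widehat P^{(i)})$ and
$$\widehat V(w)=\frac1N\sum_{i=1}^N\frac1{n_i}\sum_{j=1}^{n_i}\Big(f(\widehat P^{(i)},X_{ij})-h_{w,\widehat m}(\widehat P^{(i)},X_{ij})\Big)^2 .$$
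The algorithm finds a minimizer $\widehat w$ of $\widehat V$ on the ball $\mathcal B_R$ of radius $R$ in $\mathcal H\otimes\mathcal H$. It returns the predictor and estimated gain
$$\widehat f=f-h_{\widehat w,\widehat m},\qquad \widehat G=\widehat V(0)-\widehat V(\widehat w)\ge0 .$$

This is kernel least squares with the values of $f$ as responses, and the output is the *residual*. Writing $k_c(P,P')=\langle\Psi(P)-\widehat m,\Psi(P')-\widehat m\rangle_{\mathcal H}$, the kernel on the augmented feature space is
$$\bar k\big((P,x),(P',x')\big)=k_c(\delta_x,\delta_{x'})\,k_c(P,P')-k_c(\delta_x,P')\,k_c(P,\delta_{x'}).$$
The first term is a product kernel of the type used by Blanchard et al. (2021). The second antisymmetrizes it, as in the kernels for preference relations of Pahikkala et al. (2010).

## 6 Learning Theoretic Study

We first show that the algorithm attains the gain in Theorem 3. We then bound that gain from below and compare it with the best possible.

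### 6.1 Consistency under the Agnostic Generative Model

Let $G_R=\sup_{w\in\mathcal B_R}\big(\|f\|^2-\|f-h_{w,\bar m}\|^2\big)$.

**Theorem 7 (Certified gain and consistency).** *Assume (AGM) and (UC). With probability at least $1-\delta$, both $|\mathcal E(f)-\mathcal E(\widehat f)-\widehat G|$ and $|\widehat G-G_R|$ are at most*
$$(2+4R)^2\,\frac{18+5\sqrt{\log(2/\delta)}}{\sqrt N}.$$
*Suppose also that $\mathcal X$ is compact and $k$ is continuous and universal. If $R\to\infty$ and $R^4/N\to0$, then $\mathcal E(\widehat f)\to\mathcal E(f)-\|\Pi f\|^2$ in probability.*

The proof is in Appendix A.1.

### 6.2 The Gain over Pooling under the 2-Stage Generative Model

We now assume (2SGM) and the following condition.

**(B)** Almost surely, the marginal $P_X$ has a density $p\le B$ with respect to $\bar P$.

Let $L_0^2$ be the space of centered functions in $L^2(\bar P)$. The covariance of the marginals,
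$$C=\mathbb E\big[(p-1)\otimes(p-1)\big],$$
is a trace class operator on $L^2_0$. Choose an orthonormal basis $(e_i)$ of $L_0^2$ with $Ce_i=c_ie_i$, including a basis of the null space. The variables $Z_i=\int e_i\,dP_X$ are centered and uncorrelated, with variances $c_i$.

For a bounded pooled predictor $g:\mathcal X\to\mathbb R$ and $s\ge0$, define
$$g_{ij}=\int g\,e_ie_j\,d\bar P,\qquad I_s(C,g)=\sum_{i<j}\frac{(c_i-c_j)^2}{c_i+c_j+s}\,g_{ij}^2,$$
with the convention $0/0=0$.

**Theorem 8 (Size of the gain).** *Assume (2SGM), (UC) and (B), and let $2\le n\le\infty$. Then*
$$\mathcal E(g)-\mathcal E(g-\Pi g)=\|\Pi g\|^2\ \ge\ \frac1B\,I_{2/(n-1)}(C,g).$$

*Proof.* Put $s=2/(n-1)$. Let $(a_{ij})$ be an antisymmetric array with finitely many nonzero entries, and set $a(x,x')=\sum a_{ij}e_i(x)e_j(x')$. This function vanishes on the diagonal, so (B) gives $a\in\mathcal A$.

By exchangeability we may take $X=X_1$ in the Campbell measure. Then
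$$h:=\frac n{n-1}\,h_a=\sum_{i,j}a_{ij}\,e_i(X_1)\,\widehat Z_j,\qquad \widehat Z_j=\frac1{n-1}\sum_{l=2}^ne_j(X_l).$$
For $n=\infty$, read $h=h_a$ and $\widehat Z_j=Z_j$.

Given the task, $X_1$ is independent of the $\widehat Z_j$. Therefore
$$\mathbb E\big[g(X_1)e_i(X_1)\widehat Z_j\big]=\int g\,e_i\,\mathbb E[pZ_j]\,d\bar P=c_jg_{ij},$$
and so
$$\langle g,h\rangle=\sum_{i<j}a_{ij}g_{ij}(c_j-c_i).$$
The $\widehat Z_j$ are centered and uncorrelated, with variances $c_j+(1-c_j)/(n-1)\le c_j+s/2$. Bounding the conditional density of $X_1$ by $B$ gives
$$\|h\|^2\le B\sum_i\mathbb E\Big(\sum_ja_{ij}\widehat Z_j\Big)^2\le B\sum_{i<j}a_{ij}^2\,(c_i+c_j+s).$$
Now use $\|\Pi g\|^2\ge2\langle g,h\rangle-\|h\|^2$ with
$$a_{ij}=\frac{g_{ij}\,(c_j-c_i)}{B\,(c_i+c_j+s)}$$
on a finite set of indices, and let that set grow. ∎

**Corollary 9 (Inadmissibility of pooling).** *In the setting of Theorem 8, suppose the marginal $P_X$ is not almost surely constant. Suppose also that $g(X)$ has a Lebesgue density that is positive and continuous on an open interval and zero elsewhere. Then $\mathcal E(g-\Pi g)<\mathcal E(g)$ for every $n\ge2$, even if $g$ is the pooled Bayes predictor.*

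*Proof.* Let $\Gamma$ be the self-adjoint operator on $L_0^2$ that multiplies by $g$ and then centers. Its matrix is $(g_{ij})$. If $I_s(C,g)=0$, then $g_{ij}=0$ whenever $c_i\ne c_j$. Hence $\Gamma$ preserves the top eigenspace of $C$, which is finite dimensional because $C$ is compact and nonzero.

It follows that $\Gamma$ has an eigenvector $\psi\in L_0^2$, with some eigenvalue $z$. Thus $(g-z)\psi$ equals a constant $\beta$. Since $g\ne z$ almost everywhere, we have $\psi=\beta/(g-z)$ with $\beta\ne0$. As $\psi$ is centered, $z$ lies in the open interval. But then $\psi$ is not square integrable, a contradiction. ∎

**Remark 10.** The quantity $4I_0(C,g)/\operatorname{tr}C$ is the quantum Fisher information of the state $C/\operatorname{tr}C$ with respect to the generator $\Gamma$ (Braunstein and Caves, 1994). It measures the failure of $C$ and $\Gamma$ to commute. Our proofs use no results from that theory.

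### 6.3 Optimality among Label-Free Methods

Null statistics are linear in the marginal, and one might expect a nonlinear correction to do better. When the variation between tasks is small, it cannot do much better.

Let $\mathcal Y=\{0,1\}$. Fix $\bar P$, a random density $p\le B$ with mean $1$ and covariance $C$, and a function $g$ with $\theta\le g\le1-\theta$ for some $\theta>0$. For $0<\varepsilon<1$, put
$$p_\varepsilon=1+\varepsilon(p-1).$$
Let $\mathfrak M_\varepsilon$ be the set of task distributions $\mu$ that satisfy (UC) and under which $P_X$ is distributed as $p_\varepsilon\bar P$. No amount of unlabeled data distinguishes its members. The largest gain that can be guaranteed without labels, at test size $n$, is therefore
$$G^*_n(\varepsilon)=\sup_f\ \inf_{\mu\in\mathfrak M_\varepsilon}\big(\mathcal E_\mu(g)-\mathcal E_\mu(f)\big).$$
The supremum is over all square integrable decision functions. Let $G_n(\varepsilon)=\|\Pi g\|^2$ be the gain of our correction, which is the same for every $\mu\in\mathfrak M_\varepsilon$.

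**Theorem 11 (Minimax gain).** *Let $\varepsilon\to0$.*

*(a) If $n=\infty$, or more generally if $n\varepsilon^2\to\infty$, then*
$$\lim\frac{G_n(\varepsilon)}{\varepsilon^2}=\lim\frac{G_n^*(\varepsilon)}{\varepsilon^2}=\sum_{i<j}\frac{(c_i-c_j)^2}{c_i+c_j}\,g_{ij}^2 .$$

*(b) If $2\le n<\infty$ is fixed and $H=(n-1)\sum_{i<j}(c_i-c_j)^2g_{ij}^2$, then*
$$\frac H2\le\liminf\frac{G_n(\varepsilon)}{\varepsilon^4}\le\limsup\frac{G_n^*(\varepsilon)}{\varepsilon^4}\le H .$$

The proof, in Appendix A.2, bounds the average gain over two explicit members of $\mathfrak M_\varepsilon$. The upper bounds thus also apply to the expected gain of randomized methods.

## 7 Discussion

When classes vary without correlation, the labels are orthogonal to a subspace that can be found from unlabeled tasks. Part of the benefit of marginal transfer can therefore be obtained, and verified, without annotation. Theorem 11 identifies that part in the limit of small variation.

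The assumption is substantive. It generally fails under covariate shift and under instrument effects that move all classes together, and the correction can then do harm (Remark 5). Our guarantees are averages over tasks, and they do not in general extend to the 0/1 loss. We have not evaluated the method experimentally.

Two theoretical questions remain. The first is the value of the minimax gain when the variation between tasks is large. The second is how much more can be gained under full independence of the classes, which also constrains higher moments.

## Appendix A. Proofs

### A.1 Proof of Theorem 7

Put $M=2+4R$ and $\Lambda=\log(2/\delta)$. For $w\in\mathcal B_R$ and $\|m\|_{\mathcal H}\le1$ we have $|h_{w,m}|\le4R$. Hence $|f-h_{w,m}|$ and $|Y-f+h_{w,m}|$ are at most $M$.

*Estimation of the center.* Let $\Delta=\|\widehat m-\bar m\|_{\mathcal H}$. Then $\mathbb E\Delta\le N^{-1/2}$, and replacing one sample changes $\Delta$ by at most $2/N$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
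$$\Delta\le(1+\sqrt{2\Lambda})/\sqrt N .$$
The identity
$$(\Phi-m)\wedge(\Psi-m)=\Phi\wedge\Psi+m\wedge(\Phi-\Psi)$$
shows that $|h_{w,\widehat m}-h_{w,\bar m}|\le2R\Delta$. Replacing $\widehat m$ by $\bar m$ therefore changes $\widehat V(w)$ and $\mathcal E(f-h_{w,\widehat m})$ by at most $4RM\Delta\le M^2\Delta$ each.

*Uniform deviation.* Let $\widetilde V$ be $\widehat V$ with $\bar m$ in place of $\widehat m$, and put
$$\Delta'=\sup_{w\in\mathcal B_R}\big|\widetilde V(w)-\|f-h_{w,\bar m}\|^2\big| .$$
We apply Theorem 5 of Blanchard et al. (2021). For a loss class with values in $[0,M^2]$, it states that with probability at least $1-\delta/2$ the uniform deviation is at most $2\mathfrak R+M^2\sqrt{\Lambda/(2N)}$. Here $\mathfrak R$ is the Rademacher average of the loss class, with absolute values, over $N$ independent draws from the Campbell measure.

The class $\{f-h_{w,\bar m}:w\in\mathcal B_R\}$ has Rademacher average at most $(1+4R)/\sqrt N$. Squaring is $2M$-Lipschitz on $[-M,M]$ and fixes zero. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) therefore multiplies this bound by at most $4M$, giving $\mathfrak R\le4M^2/\sqrt N$. Thus
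$$\Delta'\le M^2\big(8+\sqrt{\Lambda/2}\big)/\sqrt N .$$

For every $w\in\mathcal B_R$, the difference $\widehat V(0)-\widehat V(w)$ is within $2\Delta'+M^2\Delta$ of $\|f\|^2-\|f-h_{w,\bar m}\|^2$. By (1), the latter equals $\mathcal E(f)-\mathcal E(f-h_{w,\bar m})$, which is within $M^2\Delta$ of $\mathcal E(f)-\mathcal E(f-h_{w,\widehat m})$. Both quantities in the theorem are therefore at most $2\Delta'+2M^2\Delta$. This gives the stated bound.

*Consistency.* It suffices to show that the functions $h_{w,\bar m}$ are dense in $\mathcal N$, since then $G_R\uparrow\|\Pi f\|^2$. For $b\in L^2(\sigma)$ define
$$b^-(x,x')=\tfrac12\big(b(x,x')-b(x',x)\big),\qquad \beta(x)=\int b^-(x,x')\,d\bar P(x'),$$
and set $Tb(x,x')=b^-(x,x')-\beta(x)+\beta(x')$. The linear map $T$ takes values in $\mathcal A$ and fixes $\mathcal A$. By Jensen's inequality, $\|h_{Tb}\|\le3\|b\|_{L^2(\sigma)}$.

If $b$ is a finite sum of products $\phi\otimes\psi$ with $\phi,\psi\in\mathcal H$, direct expansion gives $h_{Tb}=h_{w,\bar m}$ with $w=b/\sqrt2$. By universality and the Stone–Weierstrass theorem, such sums are dense in the continuous functions on $\mathcal X^2$. They are therefore dense in $L^2(\sigma)$. ∎

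### A.2 Proof of Theorem 11

#### A.2.1 Lower Bounds

Theorem 3 gives $G_n^*\ge G_n$. The density $p_\varepsilon$ is at most $1+\varepsilon B$ and has covariance $\varepsilon^2C$. By Theorem 8,
$$G_n(\varepsilon)\ge\frac1{1+\varepsilon B}\sum_{i<j}\frac{\varepsilon^4(c_i-c_j)^2\,g_{ij}^2}{\varepsilon^2(c_i+c_j)+2/(n-1)} .$$
Both lower bounds follow from Fatou's lemma.

#### A.2.2 Two Models with the Same Unlabeled Data

Write $\xi=p-1=\sum_jZ_je_j$, and put $b=\int g\,\xi\,d\bar P$. Then $\mathbb Eb=0$ and $|b|\le1$.

Fix a finite set $J$ of indices with $c_j>0$. The variables $Z_j$ are bounded. So are the functions $e_j$ for $j\in J$, because $c_je_j=\mathbb E[Z_j\xi]$.

Consider the following matrices indexed by $J$:
$$D=\operatorname{diag}(c_j),\qquad \Gamma_J=(g_{ij}),\qquad S_{ij}=\frac{2c_ic_j}{c_i+c_j}\,g_{ij}.$$
We have $0\preceq\Gamma_J\preceq \mathrm{Id}$ and
$$S=2\int_0^\infty De^{-tD}\,\Gamma_J\,e^{-tD}D\,dt .$$
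Replacing $\Gamma_J$ by the identity in this formula gives $D$. Hence $0\preceq S\preceq D$. With $A=D^{-1/2}SD^{-1/2}$, it follows that
$$S-SD^{-1}S=D^{1/2}(A-A^2)D^{1/2}\succeq0 .$$
Let $W$ be a bounded centered vector with this covariance, independent of $p$. For example, apply the square root of the matrix to a vector of independent signs. Put
$$U=SD^{-1}(Z_j)_{j\in J}+W,\qquad \zeta=\sum_{i\in J}U_ie_i .$$
For $i,j\in J$ we have $\mathbb E[U_iU_j]=\mathbb E[U_iZ_j]=S_{ij}$. For $j\notin J$ we have $\mathbb E[U_iZ_j]=0$. Therefore
$$\mathbb E\big[\zeta\otimes(\xi-\zeta)\big]=0. \tag{2}$$

A task with marginal $p_\varepsilon\bar P$ is specified by the density $u$ of $P_{XY}(\cdot\times\{1\})$, which must satisfy $0\le u\le p_\varepsilon$. We define two task distributions.

- Under $\mu_1$, let $u=\eta_\varepsilon+\varepsilon\zeta$, where
$$\eta_\varepsilon=\frac{g-\varepsilon\,\mathbb E[(1+b)p_\varepsilon]}{1-2\varepsilon}.$$
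For small $\varepsilon$ this is a valid task, since $\eta_\varepsilon\to g$ uniformly and $\zeta$ is bounded. By (2), $\mathbb E[u\otimes(p_\varepsilon-u)]=\eta_\varepsilon\otimes(1-\eta_\varepsilon)$. Thus (UC) holds with $\kappa=1$.
- Under $\mu_2$, all points of a task have the same label. Given $p$, that label is $1$ with probability $(1+b)/2$. Here (UC) holds with $\kappa=0$.

Both belong to $\mathfrak M_\varepsilon$. Give them weights $1-2\varepsilon$ and $2\varepsilon$, and let $\bar u$ be the weighted average of $\mathbb E[u\mid p]$:
$$\bar u=(1-2\varepsilon)\big(\eta_\varepsilon+\varepsilon\,\mathbb E[\zeta\mid p]\big)+\varepsilon(1+b)p_\varepsilon .$$
The residual $r=\bar u-gp_\varepsilon$ satisfies
$$\mathbb Er=0,\qquad r=\varepsilon\rho+O(\varepsilon^2),\qquad \rho=\mathbb E[\zeta\mid p]-(g\xi-b). \tag{3}$$
The remainder is uniform in $x$ and $p$. Since $g\xi-b$ is the projection of $g\xi$ onto $L_0^2$,
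$$\rho=\sum_{i,j}L_{ij}Z_je_i,\qquad L_{ij}=\begin{cases}g_{ij}\,\dfrac{c_i-c_j}{c_i+c_j}&\text{if } i,j\in J,\\[2mm]-g_{ij}&\text{otherwise.}\end{cases}$$

#### A.2.3 Upper Bounds

Let $f$ be any decision function, and write $t=f-g$. We regard $t$ as a function of the query point $x$ and the rest of the unlabeled test data. Given $p$, those other data are independent of $u$ and of the query point.

We have $(Y-g)^2-(Y-f)^2=2(Y-g)t-t^2$. The weighted average of $\mathcal E_\mu(g)-\mathcal E_\mu(f)$ over $\mu_1$ and $\mu_2$ is therefore
$$\mathbb E\int\big(2rt-p_\varepsilon t^2\big)\,d\bar P(x). \tag{4}$$
Any bound on (4) that is uniform in $t$ is also a bound on $G_n^*(\varepsilon)$.

For (a), maximize the integrand pointwise in $t$ and apply (3). Uniformly in $n$,
$$G_n^*(\varepsilon)\le\mathbb E\int\frac{r^2}{p_\varepsilon}\,d\bar P=\varepsilon^2\sum_{i,j}L_{ij}^2c_j+O(\varepsilon^3). \tag{5}$$

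For (b), $t$ is a function of $x_1=x,x_2,\dots,x_n$. We integrate out $p$ in (4) before maximizing, which gives
$$G_n^*(\varepsilon)\le\int\frac{\big(\mathbb E\big[r(x_1)\prod_{l\ge2}p_\varepsilon(x_l)\big]\big)^2}{\mathbb E\prod_{l\ge1}p_\varepsilon(x_l)}\,d\bar P^{\otimes n}.$$
The denominator is $1+O(\varepsilon)$. By (3), the expectation in the numerator is
$$\varepsilon^2\sum_{l\ge2}K(x_1,x_l)+O(\varepsilon^3),\qquad K=\mathbb E[\rho\otimes\xi]=\sum_{i,j}L_{ij}c_j\,e_i\otimes e_j .$$
The $n-1$ summands are orthogonal, because $K$ is centered in its second argument. Thus
$$G_n^*(\varepsilon)\le(n-1)\,\varepsilon^4\sum_{i,j}L_{ij}^2c_j^2+O(\varepsilon^5). \tag{6}$$

In (5) and (6), first let $\varepsilon\to0$, and then let $J$ increase to $\{j:c_j>0\}$. Whenever $c_j>0$, we have $L_{ij}\to g_{ij}(c_i-c_j)/(c_i+c_j)$, including when $c_i=0$. Dominated convergence applies, since $|L_{ij}|\le|g_{ij}|$, $\sum_ig_{ij}^2\le1$ and $\sum_jc_j<\infty$. Pairing the terms $(i,j)$ and $(j,i)$ gives
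$$\sum_{i,j}L_{ij}^2c_j\ \longrightarrow\ \sum_{i<j}\frac{(c_i-c_j)^2}{c_i+c_j}\,g_{ij}^2$$
and
$$\sum_{i,j}L_{ij}^2c_j^2\ \longrightarrow\ \sum_{i<j}(c_i-c_j)^2\,g_{ij}^2\,\frac{c_i^2+c_j^2}{(c_i+c_j)^2}\ \le\ \frac H{n-1}.$$
These are the upper bounds in (a) and (b). ∎
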